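# OPTIMAL WEIGHTS IN NON-UNIFORM SAMPLING THEORY AND THEIR DEPENDENCE ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far nonnegative weights can improve the condition number of the irregular sampling problem. The signals are trigonometric polynomials in $d$ variables with spectrum in a Euclidean ball, and $\theta$ is the product of the bandwidth and the covering radius of the sampling set. For $d=1$ and $\pi/4\le\theta<\pi/2$, the worst-case condition number with optimal weights is exactly $\tan^2\theta$. In every dimension, if $\theta$ is below an absolute constant, some weights give a condition number $1+O(e^{-c/\theta^2})$, with constants independent of $d$. Nevertheless, no dimension-free condition on $\theta$ guarantees the condition number $1$. The threshold for this lies between $d^{-1/2}/125$ and $4d^{-\alpha}$, where $\alpha>0$ is an absolute constant. In particular, the mesh constant for the existence of positive cubature formulas on scattered points of the torus decays like a power of the dimension. The best exponent is not determined.

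*Key words:* irregular sampling, adaptive weights, Toeplitz matrix, tight frame, positive cubature, high dimension.

## 1 Introduction

A band-limited signal is usually recovered from scattered samples by solving a weighted least squares problem. The weights compensate for variations of the sampling density, and the resulting condition number governs the cost of the iteration. If this number is $1$, no iteration is needed and a weighted cardinal series reproduces the signal.

Feichtinger, Gröchenig and Strohmer [5] built their ACT algorithm on the *adaptive weights*, the measures of the Voronoi cells of the sampling points. They bounded the condition number in terms of the maximal gap, using [7], and suggested on numerical evidence that these weights are optimal [5, Section 4, Remark 3]. In this paper we ask what the best weights achieve, and how the answer changes with the number of variables.

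**The Problem**

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with the Euclidean distance and with Lebesgue measure normalized to total mass $1$. For $M\ge1$ put

$$\mathcal P_M=\operatorname{span}\{e^{i\xi\cdot x}:\ \xi\in\mathbb Z^d,\ |\xi|\le M\}.$$

The *covering radius* of a closed set $X$ is $\delta(X)=\max_x\operatorname{dist}(x,X)$. For $d=1$ it is half the maximal gap, and $M\delta(X)<\pi/2$ is the Nyquist condition. A finite set $X=\{x_1,\dots,x_r\}$ and weights $w_j\ge0$ define an operator $T_w$ on $\mathcal P_M$ by

$$\langle T_wf,g\rangle=\sum_{j=1}^r w_jf(x_j)\overline{g(x_j)} .\tag{1}$$

In the Fourier basis this is the (multilevel) Toeplitz matrix of the ACT algorithm. The best estimate that a gap condition can give is

$$K_d(\theta)=\sup_{M\delta(X)\le\theta}\ \inf_{w\ge0}\ \operatorname{cond}T_w ,\tag{2}$$

where the supremum is over all $M$ and all finite $X\subset\mathbb T^d$.

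For $d=1$ and $\theta<\pi/2$, the estimate of [5] reads

$$K_1(\theta)\le\Big(\frac{\pi+2\theta}{\pi-2\theta}\Big)^2 .\tag{3}$$

Adaptive weights in several variables were analyzed in [6]. Adcock, Gataric and Hansen [1], working on $\mathbb R^d$, obtained for them the dimension-free frame bounds $(2-e^\theta)^2$ and $e^{2\theta}$ when $\theta<\log2$. These give a condition number $1+O(\theta)$. The range $\theta<\pi/2$ for stable sampling goes back to Beurling [2].

A second line of work concerns exactness. A positive cubature formula for $\mathcal P_{2M}$ gives $T_w=I$. The method of Mhaskar, Narcowich and Ward [14], developed for spheres, produces such formulas when $\theta$ is below a constant that depends on $d$. See [19] for perturbed grids on the circle, [12] for necessary conditions, and [10] for exact weights without a sign constraint. Wind-Andersen [18] has determined the best weights to first order, in the Frobenius norm, for small perturbations of a lattice, and has shown that they can differ from the adaptive weights.

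The first line of work is thus dimension-free but approximate, and the second is exact but depends on the dimension. We show that the two can be reconciled up to an exponentially small error, and that the error cannot be removed.

* In one variable the problem has a closed-form solution: $K_1(\theta)=\tan^2\theta$ for $\pi/4\le\theta<\pi/2$ (Theorem 1).
* If $m=\lfloor(125\,\theta)^{-2}\rfloor\ge1$, then $K_d(\theta)\le1+4e^{-m}$ for all $d$, and $K_d(\theta)=1$ for $d\le m$ (Theorem 2).
* There is an absolute constant $\alpha>0$ such that $K_d(4d^{-\alpha})\ge1+2e^{-d}$ for all $d$ (Theorem 3).

The last statement is the main result. It gives sets on which the adaptive weights are as close to tight as we please, but on which no nonnegative weights are exact. We construct them by passing repeatedly from the torus to a Gaussian space and back. Each round multiplies the dimension by a constant and reduces $\theta$ by ten percent.

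## 2 A Dual Formulation and Some Tools

Weights are obstructed by polynomials that are nonnegative at the samples and have negative mean. For $\varepsilon=0$ the following lemma is the usual separation argument for positive cubature and scalable frames, cf. [13, 14].

**Lemma 1** *Let $X$ be finite and $\varepsilon\ge0$. Suppose that $\int q\ge-\varepsilon$ for every $q$ which is nonnegative on $X$ and has the form*

$$q=\sum_i\pm f_i^2,\qquad f_i\in\mathcal P_M\ \text{real},\qquad\sum_i\|f_i\|_2^2=1 .\tag{4}$$

*Then there are weights $w\ge0$ with $\|T_w-I\|\le\varepsilon$.*

**Proof.** Each $T_w$ is the complexification of a symmetric operator on the real polynomials in $\mathcal P_M$, so we work in that real space. The operators $T_w$ form a finitely generated, hence closed, convex cone. Suppose it misses the closed ball of radius $\varepsilon$ about $I$. Then there is a symmetric $A$ of trace norm $1$ such that

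$$\operatorname{tr}(AT_w)\ge0>\operatorname{tr}(A(I+E))\qquad\text{for all }w\ge0,\ \|E\|\le\varepsilon .$$

Write $A=\sum\pm f_i\otimes f_i$ with orthogonal $f_i$, and define $q$ by (4). The left inequality says that $q\ge0$ on $X$. The right one gives $\int q+\varepsilon<0$, a contradiction. ∎

For a random variable $F$ we write $[F]_p=(\mathbb E|F|^p)^{1/p}$. The letter $Z$ denotes a standard Gaussian vector, and $c,C$ denote positive absolute constants. We use the following standard facts.

(A) *Hypercontractivity* [8, 15]. If $F$ is a polynomial of degree at most $k$ in independent standard Gaussian variables, or in independent uniform signs, then $[F]_p\le(p-1)^{k/2}[F]_2$ for $p\ge2$. The case $p=4$ and Hölder's inequality give $[F]_2\le3^k[F]_1$.

(B) *Kolmogorov's inequality* [11]. For a smooth function $g$ on $\mathbb R$ and $1\le n\le m$,
$$\|g^{(n)}\|_\infty\le2\|g\|_\infty^{1-n/m}\|g^{(m)}\|_\infty^{n/m}.$$

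(C) *Gaussian matrices* [3, Theorem II.13]. Let $J$ be a $d\times D$ matrix of independent standard Gaussian variables, $d\le D$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt d+t$ of $\sqrt D$. Integration in $t$ gives

$$\big[\,\|D^{-1}JJ^T-I\|\,\big]_k\le C\sqrt{k/D}\qquad\text{for }d\le k\le D .\tag{5}$$

(D) A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi eR^2/d)^{d/2}$.

## 3 The Optimal Condition Number in One Variable

In this section $d=1$ and $M$ is an integer. We split each sampling point into two, find exact weights for the enlarged set, and then move the weights back. The middle step uses the following lemma.

**Lemma 2** *If $Y\subset\mathbb T$ is finite and $M\delta(Y)\le\pi/4$, then $T_w=I$ for some weights $w\ge0$ on $Y$.*

**Proof.** Put $n=2M$ and $h=\pi/(2n)$. By Lemma 1 it suffices to show that $\int q\ge0$ for every real $q\in\mathcal P_n$, $q\ne0$, which is nonnegative on $Y$.

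The components of $\{q<0\}$ are arcs with centers $c_j$ and half-lengths $h_j\le h$. If two of them share an endpoint, then $q$ has a multiple zero there. Hence

$$q(x)=u(x)\prod_j\big(\cos h_j-\cos(x-c_j)\big)$$

with a trigonometric polynomial $u\ge0$. Write $\cos h_j=\cos h+(\cos h_j-\cos h)$ and expand the product. The differences are nonnegative. By the Fejér–Riesz theorem it is therefore enough to prove, for $m\le n$ and arbitrary $c_1,\dots,c_m$, that the Hermitian form

$$H_t(f,g)=\int f\bar g\prod_{j=1}^m\big(\cos t-\cos(x-c_j)\big)$$

is positive semidefinite at $t=h$ on the space $V=\operatorname{span}\{e^{ikx}:0\le k\le n-m\}$.

The form $H_0$ is positive definite. By continuity we need only show that $H_t$ is nonsingular for $0<t<h$. With $R(x)=\prod_j(e^{ix}-e^{ic_j})$ we have

$$R(x+t)\overline{R(x-t)}=(2e^{it})^m\prod_{j}\big(\cos t-\cos(x-c_j)\big).$$

Suppose that $f\ne0$ is a null vector of $H_t$. Put $G(x)=f(x)R(x+t)=\sum_{k=0}^nG_ke^{ikx}$. Since $f(\cdot-2t)\in V$,

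$$0=(2e^{it})^mH_t\big(f,f(\cdot-2t)\big)=\int G(x)\overline{G(x-2t)}=\sum_{k=0}^n|G_k|^2e^{2ikt}.$$

After multiplication by $e^{-int}$, the last sum has real part $\sum|G_k|^2\cos((2k-n)t)$. This is positive because $nt<\pi/2$, a contradiction. ∎

**Theorem 1** *Let $\pi/4\le\theta<\pi/2$. If $X\subset\mathbb T$ is finite and $M\delta(X)\le\theta$, then there are weights $w_j\ge0$ with*

$$2\cos^2\theta\ \|f\|_2^2\le\sum_jw_j|f(x_j)|^2\le2\sin^2\theta\ \|f\|_2^2\qquad\text{for all }f\in\mathcal P_M .\tag{6}$$

*For every $M$ there is such a set $X$ on which $\operatorname{cond}T_w\ge\tan^2\theta$ for all $w\ge0$. Consequently $K_1(\theta)=\tan^2\theta$.*

**Proof.** Put $s=(\theta-\pi/4)/M$ and $Y=(X+s)\cup(X-s)$. Every point is within $\theta/M$ of some $x_j$, and hence within $\max(s,\theta/M-s)=\pi/(4M)$ of one of the points $x_j\pm s$. Lemma 2 provides $w_j^\pm\ge0$ with

$$\sum_j\sum_\pm w_j^\pm|g(x_j\pm s)|^2=\|g\|_2^2\qquad\text{for all }g\in\mathcal P_M .\tag{7}$$

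Set $w_j=w_j^++w_j^-$. For $\|f\|_2=1$ define

$$g_0=\tfrac12\big(f(\cdot+s)+f(\cdot-s)\big),\qquad g_1=\tfrac12\big(f(\cdot+s)-f(\cdot-s)\big).$$

The corresponding Fourier multipliers are $\cos\xi s$ and $i\sin\xi s$. Thus $\|g_0\|_2=\cos\beta$ and $\|g_1\|_2=\sin\beta$ for some $\beta\in[0,Ms]$. Moreover $f(x_j)=g_0(x_j\pm s)\mp g_1(x_j\pm s)$. The triangle inequality and (7) give

$$(\cos\beta-\sin\beta)^2\le\sum_jw_j|f(x_j)|^2\le(\cos\beta+\sin\beta)^2 .$$

Since $\sin2\beta\le\sin2Ms=-\cos2\theta$, this proves (6).

For the converse take the points $(j\pi\pm(\pi/2-\theta))/M$, $0\le j<2M$. The gaps are $2\theta/M$ and $(\pi-2\theta)/M$, so $M\delta(X)=\theta$. At all these points $|\cos Mx|=\sin\theta$ and $|\sin Mx|=\cos\theta$. The two functions have the same norm, so their Rayleigh quotients have the ratio $\tan^2\theta$ for every $w\neq0$. ∎

**Remarks**: 1. The splitting into a cosine and a sine part is modeled on the proof of Kadec's $1/4$-theorem [9].

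2. With the weights of Theorem 1, the guaranteed convergence factor of conjugate gradients is $\tan(\theta-\pi/4)$, in place of the factor $2\theta/\pi$ in [5]. As $\theta\to\pi/2$, the bound (3) exceeds the optimum by a factor tending to $\pi^2$. The weights are a nonnegative solution of the $4M+1$ real linear equations expressed by (7), and they depend only on $X$, $M$ and $\theta$.

3. The adaptive weights are not optimal, however dense the set is. Delete one point from the uniform grid with $N\ge8M$ points. The optimal condition number is $1$ by Lemma 2. For the adaptive weights, the first off-diagonal entry of $T_w$ has modulus $(1-\cos(2\pi/N))/N$. For $M=1$ this is of order $\theta^3$.

## 4 Almost Exact Weights in Every Dimension

The method of [14] rests on a Bernstein inequality in $L^1$, and this is where the dimension enters. For polynomials of the form (4), we show that the dimension can be replaced by $\log(1/\|q\|_1)$. We differentiate in a random Gaussian direction, as in the Maurey–Pisier argument [16]. Related inequalities for the Gaussian measure are studied in [4].

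**Lemma 3** *If $H$ is a real homogeneous polynomial of degree $n$ on $\mathbb R^d$, then*
$$\max_{|u|\le1}|H(u)|\le3^n(n!)^{-1/2}\,\mathbb E|H(Z)|.$$

**Proof.** Let $|u|=1$, and let $\mathrm{He}_n$ be the monic Hermite polynomial. Integration by parts gives $\mathbb E\,H(Z)\mathrm{He}_n(u\cdot Z)=\mathbb E\,\partial_u^nH(Z)=n!\,H(u)$. Now use the Cauchy–Schwarz inequality, $[\mathrm{He}_n(u\cdot Z)]_2^2=n!$, and (A). ∎

**Theorem 2** *Let $d,m\ge1$ be integers, and let $X\subset\mathbb T^d$ be finite with*

$$M\delta(X)\le\frac1{125\sqrt m}.$$

*Then there are weights $w\ge0$ with $\|T_w-I\|\le e^{-m}$, and hence $\operatorname{cond}T_w\le1+4e^{-m}$. If $d\le m$, there are weights $w\ge0$ with $T_w=I$.*

**Proof.** Write $\delta=\delta(X)$. Let $q$ be of the form (4) and nonnegative on $X$, and put

$$a_n=\mathbb E\,\|(Z\cdot\nabla)^nq\|_1,\qquad a_0=\|q\|_1 .$$

We claim that if $a_0\ge e^{-m}$ or $d\le m$, then

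$$a_n\le2a_0\big(2eM\sqrt{mn}\big)^n\qquad\text{for all }n\ge1 .\tag{8}$$

For $z\in\mathbb R^d$ and $|\varphi|\le1$, consider the function $g(t)=\int q(x+tz)\varphi(x)$. It is an exponential sum with frequencies at most $2M|z|$, and $\|g^{(n)}\|_\infty\le\|(z\cdot\nabla)^nq\|_1$. Following Stein [17], we choose $\varphi=\operatorname{sgn}(z\cdot\nabla)^nq$. Then Bernstein's inequality and (B) give

$$\|(z\cdot\nabla)^nq\|_1\le(2M|z|)^na_0,\tag{9}$$

$$\|(z\cdot\nabla)^nq\|_1\le2a_0^{1-n/m}\|(z\cdot\nabla)^mq\|_1^{n/m}\qquad(n\le m).\tag{10}$$

Since $\mathbb E|Z|^{2n}\le d^n(2n-1)!!\le(dn)^n$, inequality (9) proves (8) when $d\le m$.

Now let $a_0\ge e^{-m}$. For $f\in\mathcal P_M$, Parseval's identity gives

$$\mathbb E\,\|(Z\cdot\nabla)^jf\|_2^2=\sum_\xi|\hat f(\xi)|^2\,\mathbb E(Z\cdot\xi)^{2j}\le(M^2j)^j\|f\|_2^2 .$$

By (4), the Leibniz rule and the Cauchy–Schwarz inequality, $a_n\le(2M\sqrt n)^n$. For $n\ge m$ this implies (8), because $1\le a_0e^n$. For $n\le m$, (10) and Jensen's inequality give

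$$a_n\le2a_0(a_m/a_0)^{n/m}\le2a_0(2eM\sqrt m)^n .$$

This proves the claim.

Every $x$ is within $\delta$ of a point where $q\ge0$. Hence the negative part of $q$ satisfies $q^-(x)\le\max_{|u|\le\delta}|q(x+u)-q(x)|$. Expand in a Taylor series and apply Lemma 3 to $H(u)=(u\cdot\nabla)^nq(x)$. Whenever (8) holds, the inequality $n^n\le e^nn!$ yields

$$\int q^-\le\sum_{n\ge1}\frac{(3\delta)^n\,a_n}{n!\,\sqrt{n!}}\le2a_0\big(\exp(6e^{3/2}M\delta\sqrt m)-1\big)\le2a_0(e^{0.216}-1)\le\frac{a_0}2 .$$

In that case $\int q=a_0-2\int q^-\ge0$. In the remaining case $d>m$ and $\int q\ge-a_0>-e^{-m}$. Lemma 1 gives both assertions. ∎

By Remark 3 above, the worst-case error of the adaptive weights decreases only like a power of $\theta$. The error $e^{-c/\theta^2}$ of Theorem 2 suggests that a small correction might give $T_w=I$ in all dimensions. The next two sections show that no such correction exists in general.

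## 5 From the Torus to Gaussian Space

We call a real trigonometric polynomial $q$ on $\mathbb T^d$ a *$\theta$-obstruction* if, for some $M$,

$$q\in\mathcal P_M,\qquad M\,\delta(\{q\ge0\})\le\theta,\qquad\int q<-e^{-d}\|q\|_2 .\tag{11}$$

For example, $\cos x-1$ is a $\pi$-obstruction on $\mathbb T$. An obstruction remains one if we add variables on which it does not depend.

We shall improve obstructions by comparing two rates. With respect to the Gaussian measure, polynomials of degree $k$ approximate exponentials of frequency almost $\sqrt{2k}$ in $L^1$, with a polynomial bound for the error. On the other hand, a polynomial of degree $k$ in random waves of unit frequency has bandwidth essentially $\sqrt k$, because random directions in high dimension are nearly orthogonal. The gain is almost $\sqrt2$, and we shall keep a fixed part of it. This section establishes the first rate.

**Lemma 4** *Let $k\ge2$ be even, $b\in\mathbb R^d$ and $|b|^2\le1.8\,k$. There are polynomials $U_b,V_b$ on $\mathbb R^d$ of degree at most $k$ such that*

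$$|e^{ib\cdot s}-U_b(s)|\le V_b(s)\quad\text{for all }s\in\mathbb R^d,\qquad\mathbb E\,V_b(Z)\le Ce^{-ck}.$$

*Their coefficients are bounded measurable functions of $b$.*

**Proof.** For $b=0$ take $U_b=1$ and $V_b=0$. Otherwise put $n=k/2$, $\tau=|b|/2$ and $y=b\cdot s/|b|$. Then $\tau^2\le0.9n$ and $e^{ib\cdot s}=(e^{i\tau y})^2$. Let $\psi_j$ be the orthonormal Hermite polynomials, and define

$$\gamma_j(t)=e^{-t^2/2}\frac{(it)^j}{\sqrt{j!}},\qquad u(t,y)=\sum_{j=0}^{n-1}\gamma_j(t)\psi_j(y).$$

We have $y\psi_j=\sqrt{j+1}\,\psi_{j+1}+\sqrt j\,\psi_{j-1}$ and $\gamma_j'=i(\sqrt{j+1}\,\gamma_{j+1}+\sqrt j\,\gamma_{j-1})$. Therefore

$$\partial_tu-iyu=i\sqrt n\,(\gamma_n\psi_{n-1}-\gamma_{n-1}\psi_n),\qquad u(0,y)=1 .$$

The numbers $|\gamma_j(t)|^2$ are the Poisson probabilities with mean $t^2$. For $0\le t\le\tau$ and $j\ge n-1$, the Chernoff bound gives $|\gamma_j(t)|^2\le\frac{10}9(0.9e^{0.1})^n$, and $0.9e^{0.1}<1$. Integrating the derivative of $e^{-ity}u$ over $[0,\tau]$, we obtain

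$$|u(\tau,y)-e^{i\tau y}|\le\varepsilon\big(|\psi_{n-1}(y)|+|\psi_n(y)|\big)\qquad\text{with }\varepsilon=Ce^{-cn}.$$

If $\rho$ denotes the left side, then $|u(\tau,y)^2-e^{2i\tau y}|\le2\rho+\rho^2$. We may thus take

$$U_b=u(\tau,y)^2,\qquad V_b=(\varepsilon+2\varepsilon^2)\big(2+\psi_{n-1}(y)^2+\psi_n(y)^2\big).\qquad∎$$

For localization we use the window

$$W(s)=\prod_{l=1}^d\Big(\frac{\sin(s_l/2)}{s_l/2}\Big)^2 .\tag{12}$$

Its spectrum lies in the ball of radius $\sqrt d$. It satisfies $0\le W\le W(0)=1$, $\int_{\mathbb R^d}W\,ds=(2\pi)^d$, and $\mathbb E\,W(Z)=c_0^d$ with an absolute constant $c_0>0$.

**Proposition 1** *There is an absolute constant $L_1\in4\mathbb N$ with the following property. Suppose that $\mathbb T^d$ carries a $\theta$-obstruction, and let $k=L_1d$. Then there is a real polynomial $Q$ on $\mathbb R^d$ of degree at most $k$ such that*

(i) *$Q\ge-1$ on $\mathbb R^d$;*

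(ii) *every closed ball of radius $\theta/\sqrt{1.6k}$ contains a point where $Q\ge0$;*

(iii) *$\mathbb E\,Q(Z)\le-e^{-k}$.*

**Proof.** Let $q$ and $M$ be as in (11), and put $\beta=\sqrt{1.6k}/M$. For $y\in\mathbb T^d$ define

$$g_y(s)=q(y+\beta s)\,W(s),\qquad s\in\mathbb R^d .$$

Every closed ball of radius $\theta/\sqrt{1.6k}$ contains a point where $g_y\ge0$. For large $L_1$ we have $\sqrt{1.6k}+\sqrt d\le\sqrt{1.8k}$, so that

$$g_y(s)=\int_{|b|^2\le1.8k}G_y(b)e^{ib\cdot s}\,db .$$

Put $A_y=\int|G_y(b)|\,db$. By (D), Cauchy–Schwarz and Plancherel's theorem,

$$A_y\le(31L_1)^{d/4}(2\pi)^{-d/2}\|g_y\|_{L^2(\mathbb R^d)} .$$

The mean over $y$ of $\|g_y\|^2_{L^2(\mathbb R^d)}$ is at most $(2\pi)^d\|q\|_2^2$. Hence

$$\int_{\mathbb T^d}A_y\le(31L_1)^{d/4}\|q\|_2,\qquad\int_{\mathbb T^d}\mathbb E\,g_y(Z)=c_0^d\int q<-(c_0/e)^d\|q\|_2 .$$

We can therefore fix $y$ such that

$$\mathbb E\,g_y(Z)<-\lambda A_y,\qquad\lambda=(c_0/e)^d(31L_1)^{-d/4}.$$

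In particular $A_y>0$. With the polynomials of Lemma 4, define

$$Q=\frac1{A_y}\int_{|b|^2\le1.8k}\Big(\operatorname{Re}\big(G_y(b)U_b\big)+|G_y(b)|V_b\Big)\,db .$$

Then $Q\ge g_y/A_y\ge-1$, which gives (i) and (ii). Lemma 4 also gives $\mathbb E\,Q(Z)\le-\lambda+2Ce^{-ck}$. Since $\log(1/\lambda)=O(d\log L_1)$ while $k=L_1d$, assertion (iii) holds for all $d$ once $L_1$ is large enough. ∎

## 6 Back to the Torus: Dense Sets Without Exact Weights

We now substitute random waves for the Gaussian variables. The resulting function has a small high-frequency part. Discarding it would destroy the sign condition, so we replace it by a band-limited majorant.

**Lemma 5** *Let $W$ be the window (12) in $D$ variables, let $a=M/\sqrt D$, and let $W_M(s)=(a/2\pi)^DW(as)$. If $K\ge1$ and $u\in\mathcal P_{KM}$ is nonnegative on $\mathbb T^D$, then the convolution $u*W_M$ over $\mathbb R^D$ belongs to $\mathcal P_M$, and*

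$$u\le(9K)^D\,u*W_M .$$

**Proof.** The function $W_M$ is a probability density with spectrum in the ball of radius $M$. For fixed $x$, the function $F(s)=u(x-s)W_M(s)$ is nonnegative and integrable, and its spectrum lies in the ball $B$ of radius $2KM$. Fourier inversion gives

$$u(x)(a/2\pi)^D=F(0)\le(2\pi)^{-D}\operatorname{vol}(B)\,(u*W_M)(x).$$

Now use (D) and $2\sqrt{2\pi e}<9$. ∎

**Proposition 2** *There is an absolute integer $L\ge2$ with the following property. If $\mathbb T^d$ carries a $\theta$-obstruction, then $\mathbb T^{Ld}$ carries a $0.9\,\theta$-obstruction.*

**Proof.** Take $k=L_1d$ and $Q$ from Proposition 1. By (i) and (iii) we have $[Q(Z)]_1\le2$, so (A) gives $[Q(Z)]_2\le2\cdot3^k$. Put $D=L_2k$, where $L_2$ is a large absolute integer, and

$$M'=\sqrt{1.1\,kD},\qquad\delta'=\frac{\theta}{\sqrt{1.6k}\,\sqrt{0.9D}} .$$

Then $M'\delta'=\theta\sqrt{1.1/1.44}<0.9\,\theta$.

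*Step 1: random waves.* For $1\le l\le d$ and $\omega\in\{-1,1\}^D$, let $\zeta_{l,\omega}$ be standard complex Gaussian variables, independent apart from the relations $\zeta_{l,-\omega}=\overline{\zeta_{l,\omega}}$. Define $S:\mathbb T^D\to\mathbb R^d$ by

$$S_l(x)=2^{-D/2}\sum_\omega\zeta_{l,\omega}e^{i\omega\cdot x},$$

and let $J(x)$ be its $d\times D$ Jacobian matrix. The functions $1,\omega_1,\dots,\omega_D$ are orthonormal on $\{-1,1\}^D$. Hence, for each $x$, the entries of $S(x)$ and $J(x)$ are independent real standard Gaussian variables. Put

$$B(x)=\operatorname{tr}\Big[\big(10\,(D^{-1}J(x)J(x)^T-I)\big)^{k/2}\Big],\qquad h(x)=Q(S(x))+B(x).$$

Since $k/2$ is even, $B\ge0$. Where $B<1$, the least singular value of $J$ exceeds $\sqrt{0.9D}$. By (5),

$$[B(x)]_2\le d\,(C/\sqrt{L_2})^{k/2}\le\tfrac12e^{-k}$$

if $L_2$ is large. Thus $h(x)$ is a Gaussian polynomial of degree at most $k$, and

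$$\mathbb E\,h(x)\le-\tfrac12e^{-k},\qquad[h(x)]_2\le3^{k+1}.\tag{13}$$

*Step 2: for every realization, $\delta(\{h\ge0\})\le\delta'$.* Suppose that $h<0$ on the closed ball of radius $\delta'$ about $x_0\in\mathbb R^D$. By (i), $B<1$ on this ball. By (ii), there is a vector $v$ with $|v|\le\theta/\sqrt{1.6k}$ and $Q(S(x_0)+v)\ge0$. Solve

$$\dot x=J^T(JJ^T)^{-1}v,\qquad x(0)=x_0 .$$

In the ball the vector field is smooth and has length less than $\delta'$. The solution therefore exists and remains in the ball for $0\le t\le1$. It satisfies $S(x(1))=S(x_0)+v$, whence $h(x(1))\ge0$. This is a contradiction.

*Step 3: the high frequencies are small.* Write the trigonometric polynomial $h$ as a finite sum $h_0+h_1+\cdots$. Here $h_0$ contains the frequencies with $|\xi|\le M'$, and for $j\ge1$, $h_j$ contains those with $jM'<|\xi|\le(j+1)M'$. Each $h_j(x)$ is a real Gaussian polynomial of degree at most $k$.

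We use the Wick expansion [8]. For a symmetric function $F$ of $n$ pairs $(l_1,\omega^1),\dots,(l_n,\omega^n)$, put

$$I_n(F)=2^{-nD/2}\sum F\cdot{:}\,\zeta_{l_1,\omega^1}\cdots\zeta_{l_n,\omega^n}{:}\ .$$

Terms of different order are orthogonal, and $\mathbb E|I_n(F)|^2=n!\,\|F\|^2$. In this norm we sum over the indices $l_i$ and average over the signs $\omega^i$.

Now $h(x)$ is a fixed polynomial in the entries of $S(x)$ and $J(x)$, and Wick products are multilinear. Therefore

$$h(x)=\sum_{n=0}^kI_n\big(F_n\,e^{i(\omega^1+\dots+\omega^n)\cdot x}\big),$$

where $F_n$ does not depend on $x$. For fixed $l_1,\dots,l_n$, it is a polynomial of degree at most $n$ in the signs. We obtain $h_j(x)$ by restricting $\omega^1+\dots+\omega^n$ to the $j$-th shell.

The coordinates $Y$ of $\omega^1+\dots+\omega^n$ are independent and satisfy $\mathbb Ee^{sY}\le e^{ks^2/2}$. Averaging over a Gaussian $s$ gives $\mathbb Ee^{tY^2}\le(1-2tk)^{-1/2}$. With $t=1/(22k)$ we get, for $j\ge1$,

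$$\mathbb P\big(|\omega^1+\dots+\omega^n|>jM'\big)\le e^{-j^2D/20}\,1.1^{D/2}\le e^{-j^2D/500}.$$

Apply Cauchy–Schwarz in the signs, and then (A) with $p=4$ to the real and imaginary parts of $F_n$. This shows that the restriction of $F_n$ to the shell has squared norm at most $3^ne^{-j^2D/1000}\|F_n\|^2$. Summing over $n$, we obtain

$$[h_j(x)]_2\le3^{k/2}e^{-j^2D/2000}\,[h(x)]_2 .$$

By (13) and (A), for every $p\ge1$ and $j\ge1$,

$$[h_j(x)]_{2p}\le N_j:=3\,(54p)^{k/2}e^{-j^2D/2000}.\tag{14}$$

*Step 4: majorants.* Fix an even integer $p$ such that $(18pj)^{1/p}\le e^{j^2/4000}$ for all $j\ge1$. This is an absolute constant, chosen independently of $L_2$. For $j\ge1$ put

$$t_j=(18pj)^{D/p}N_j,\qquad P_j=t_j+t_j^{1-p}(18pj)^D\,\big(h_j^p*W_{M'}\big).$$

The polynomial $h_j^p$ is nonnegative and lies in $\mathcal P_{2pjM'}$. Lemma 5 shows that $P_j\in\mathcal P_{M'}$ and

$$|h_j|\le t_j+t_j^{1-p}h_j^p\le P_j .$$

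By (14) and Minkowski's inequality, $[(h_j^p*W_{M'})(x)]_2\le N_j^p$, so that $[P_j(x)]_2\le2t_j$. Define

$$q'=h_0+\sum_{j\ge1}P_j ,$$

with the same finite range of $j$ as in Step 3. Then $q'\in\mathcal P_{M'}$ and $q'\ge h$. By Step 2, $\delta(\{q'\ge0\})\le\delta'$ for every realization. Moreover

$$[q'(x)-h(x)]_2\le3\sum_{j\ge1}t_j\le9\,(54p)^{k/2}\sum_{j\ge1}e^{-j^2L_2k/4000}\le\tfrac14e^{-k}$$

if $L_2$ is large. Together with (13) this gives, again for large $L_2$,

$$\mathbb E\Big(\int q'+e^{-D}\|q'\|_2\Big)\le-\tfrac14e^{-k}+4\cdot3^ke^{-L_2k}<0 .$$

Some realization of $q'$ is therefore a $0.9\,\theta$-obstruction on $\mathbb T^D$. We take $L=L_1L_2$. ∎

**Theorem 3** *There is an absolute constant $\alpha>0$ such that for every $d\ge1$ there are a bandwidth $M$ and a finite set $X\subset\mathbb T^d$ with*

$$M\delta(X)\le4\,d^{-\alpha}$$

*and with the following properties.*

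(a) *No cubature formula with nodes in $X$ and nonnegative weights is exact on $\mathcal P_M$.*

(b) *$\operatorname{cond}T_w\ge1+2e^{-d}$ for all weights $w\ge0$.*

**Proof.** Put $\alpha=\log(10/9)/\log L$, and choose $j$ with $L^j\le d<L^{j+1}$. Start with $\cos x-1$, apply Proposition 2 $j$ times, and add $d-L^j$ variables. We obtain a $\theta$-obstruction $q\in\mathcal P_M$ on $\mathbb T^d$ with

$$\theta=\pi\,0.9^j\le\frac{\pi}{0.9}\,d^{-\alpha}<4d^{-\alpha}.$$

Let $X$ be a sufficiently fine finite net in the compact set $\{q\ge0\}$. Then $M\delta(X)\le4d^{-\alpha}$. Since $q\ge0$ on $X$ and $\int q<0$, assertion (a) follows.

Suppose that $\kappa=\operatorname{cond}T_w$ is finite. Rescale $w$ so that $\|T_w-I\|=(\kappa-1)/(\kappa+1)$. By (1) and (11),

$$0\le\langle T_wq,1\rangle\le\int q+\frac{\kappa-1}{\kappa+1}\|q\|_2<\Big(\frac{\kappa-1}{\kappa+1}-e^{-d}\Big)\|q\|_2 .$$

This gives (b). ∎

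## 7 Consequences

Let $\theta_d=\sup\{\theta:K_d(\theta)=1\}$ be the threshold for tightness. Let $K_\infty(\theta)=\sup_dK_d(\theta)$ be the best dimension-free estimate.

**Corollary 1** *We have $\theta_1=\pi/4$ and, for all $d$,*

$$\frac1{125\sqrt d}\le\theta_d\le\frac4{d^{\alpha}} .$$

*For $0<\theta\le1/125$,*

$$2\exp\big(-\lceil(4/\theta)^{1/\alpha}\rceil\big)\le K_\infty(\theta)-1\le4\exp\big(-\lfloor(125\,\theta)^{-2}\rfloor\big).$$

**Proof.** Combine Theorems 1, 2 and 3. For the last lower bound take $d=\lceil(4/\theta)^{1/\alpha}\rceil$. ∎

The frame bounds do not depend on the size of the finite model, so they pass to band-limited functions of finite energy.

**Corollary 2** *Let $\Lambda\subset\mathbb R^d$ be locally finite, and suppose that every point is within $\theta/\Omega$ of $\Lambda$. Assume one of the following:*

(a) *$d=1$, $\pi/4\le\theta<\pi/2$, $A=2\cos^2\theta$ and $B=2\sin^2\theta$;*

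(b) *$\theta\le1/(125\sqrt m)$ for an integer $m\ge1$, $A=1-e^{-m}$ and $B=1+e^{-m}$.*

*Then there are weights $w_\lambda\ge0$ such that*

$$A\|f\|_2^2\le\sum_{\lambda\in\Lambda}w_\lambda|f(\lambda)|^2\le B\|f\|_2^2$$

*for all $f\in L^2(\mathbb R^d)$ whose (angular) spectrum lies in the ball of radius $\Omega$.*

**Proof.** Intersect $\Lambda$ with the centered cube of side $R$. Add finitely many points within $2\theta/\Omega$ of its boundary, so that the periodic extension still has covering radius at most $\theta/\Omega$. After rescaling, Theorem 1 or 2 gives a periodic measure $\mu_R$ on this set. Over one period it has the frame bounds $A,B$ for all $R$-periodic functions of bandwidth $\Omega$.

Apply the upper bound to the periodized translates of one nonzero Schwartz function of bandwidth $\Omega$. This shows that the $\mu_R$-measure of unit balls is bounded, uniformly in the center and in large $R$. A subsequence therefore converges vaguely to a measure on $\Lambda$.

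Now let $f$ be any Schwartz function of bandwidth $\Omega$. By its rapid decay and the uniform bound, the inequalities for its periodizations pass to the limit. Fatou's lemma and density extend them to all admissible $f$. ∎

**Further Discussion**:

1. Theorems 2 and 3 show that $\log(1/\theta_d)$ is comparable to $\log d$ for large $d$. They do not identify the exponent. Our construction gives a very small $\alpha$, and we do not know whether $\theta_d$ has the order $d^{-1/2}$. We have not tried to optimize the constant $125$.

2. To reconstruct $f\in\mathcal P_M$ with relative error $\varepsilon\le1/e$ by the single weighted sum $T_wf$, it suffices that $\theta\le c/\sqrt{\log(1/\varepsilon)}$, in any number of variables. By Corollary 1, every dimension-free condition for this purpose must force $\theta$ to decrease at least like a negative power of $\log(1/\varepsilon)$.

3. The weights of Theorem 2 can be found by semidefinite programming, since $T_w$ depends linearly on $w$. This has to be done only once for each sampling geometry. Our results concern the quality of the best weights, and we make no claim about the cost of computing them.
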